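# Sharp Sub-Optimality Bounds for Distributionally Robust Assortment Optimization under Every $f$-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline distributionally robust assortment optimization (DRAO) in the contextual multinomial logit (MNL) model. Zhang, Han and Zhou (2026a) bounded the sub-optimality of a pessimistic assortment under total variation (TV), Kullback–Leibler (KL) and $\chi^2$ ambiguity. With $T$ observations, their $\chi^2$ bound decays as $T^{-1/4}$ and diverges as the radius shrinks, and they give no lower bounds. Under the same assumptions, we prove a $T^{-1/2}$ bound with an absolute constant for every jointly convex divergence and every radius. For every $f$-divergence, we give a matching lower bound and a planning algorithm that is linear in the number of items. We obtain the minimax rates for TV, KL and $\chi^2$, including their dependence on the radius. The best known non-robust guarantee extends to TV and $\chi^2$, but no algorithm attains it under KL.

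## 1. Introduction

A seller with $N$ items must choose at most $K$ of them to display. The MNL model makes this choice tractable, and its contextual version can be fitted from past sales. Future customers may not behave like past ones, so DRAO scores an assortment by its worst revenue over all choice distributions within divergence $\delta$ of the nominal one.

Jin et al. (2022) studied this problem for KL ambiguity with a known model. Lu et al. (2026) gave finite-sample guarantees without features, and Zhang et al. (2026a) treated the contextual model under TV, KL and $\chi^2$. The last work leaves three questions. Is its slow $\chi^2$ rate real? Are some divergences statistically harder than others, which its authors note cannot be decided without lower bounds? What happens for other divergences?

We answer all three. Table 1 summarizes the results.

### 1.1. Our Contributions

**One Bound for All Convex Divergences.** We bound the sub-optimality gap by a weighted sum $G$ of the confidence widths of the optimal items (Theorem 4.4). For $\chi^2$, this improves the rate from $T^{-1/4}$ to $T^{-1/2}$ when the widths are of order $T^{-1/2}$, and it removes the $1/\delta$ blow-up. For every $f$-divergence, we control $G$ through a single function of one variable (Theorem 4.5).

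**Matching Lower Bounds.** For every $f$-divergence, every choice of revenues and attractions with a unique optimum, and every profile of widths, the term $G$ is necessary (Theorem 4.7). The logarithmic factor is also necessary (Theorem 4.8). The resulting minimax rates are tight up to absolute constants (Corollary 4.9).

**Planning.** For every $f$-divergence, we compute an $\varepsilon$-optimal assortment in $O(N/\varepsilon^2)$ operations, in a form that preserves the statistical guarantee.

| Work | Divergence | Leading term | Lower bound |
|---|---|---|---|
| Han et al. (2025a), Zhang et al. (2026b) | none | $C_2$ | ✓ |
| Zhang et al. (2026a) | TV | $C_1$ | – |
| Zhang et al. (2026a) | KL | $C_1/(1+\delta)$ | – |
| Zhang et al. (2026a) | $\chi^2$ | $\frac{1+\delta}{\sqrt{1+\delta}-1}\sqrt{C_1}$ | – |
| **This work** | any convex | $G\le C_1$ | ✓ ($f$-divergences) |
| **This work** | any $f$ | $\sigma(p_0)\,C_\infty$ | ✓ |
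| **This work** | TV | $\min\{(1-\delta)C_1,\ \sqrt{1-\delta}\,C_2\}$ | ✓ |
| **This work** | KL | $C_1/(1+\delta)$; no multiple of $C_2$ suffices | ✓ |
| **This work** | $\chi^2$ | $\min\{C_1,\ \sqrt{1+\delta}\,C_2\}$ | ✓ |

*Table 1.* Offline guarantees for contextual MNL, omitting constants and logarithms. The coverage measures $C_1,C_2,C_\infty$ are defined in (1), $\sigma$ in (2), and $G$ in (4). Here $p_0$ is the no-purchase probability at the optimum.

### 1.2. Related Works

**Distributionally Robust Decision Making.** Duchi and Namkoong (2021) use two-point distributions to prove lower bounds for $f$-divergence risks. Shi et al. (2023) show that TV and $\chi^2$ radii affect the sample complexity of reinforcement learning differently. For online MNL bandits with risk criteria, Xi et al. (2021) derive monotonicity from quasi-convexity and impose a Lipschitz condition, which they check case by case. Our monotonicity step is a subgradient form of their argument.

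**Data-Driven Assortment Optimization.** Pessimistic assortment selection goes back to Dong et al. (2023). The item-wise rule and two-term decomposition that we use come from Han et al. (2025a;b), Lu et al. (2026) and Zhang et al. (2026a). Lu et al. prove non-contextual KL lower bounds that match up to radius-dependent factors. Zhang et al. (2026b) give non-robust contextual upper and lower bounds. Liu et al. (2026) analyze a plug-in robust MNL rule when the full product line is observed.

**Notations.** We write $[N]=\{1,\dots,N\}$, $S_+=S\cup\{0\}$, $a_+=\max\{a,0\}$ and $\|x\|_A^2=x^\top Ax$. The set $\Delta(S_+)$ consists of the distributions on $[N]_+$ supported in $S_+$, and $e_i$ is a unit vector. Throughout, $\delta>0$, $0<\zeta\le1/20$ and $\Lambda=\log(N/\zeta)$.

## 2. Preliminary

### 2.1. Problem Formulation

**MNL Choice Model.** Item $i$ has revenue $r_i\in[0,1]$ and attraction $v_i>0$. The no-purchase option has $r_0=0$ and $v_0=1$. An assortment is a set $S\subseteq[N]$ with $|S|\le K$. It induces the probabilities $p(i|S,v)=v_i/\sum_{j\in S_+}v_j$ on $S_+$.

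**Robust Revenue.** A *convex divergence* is a jointly convex map $D:\Delta([N]_+)^2\to[0,\infty]$ with $D(p,p)=0$. Define
$$F_S(p)=\inf\Big\{\sum_i q_ir_i:\ q\in\Delta(S_+),\ D(q,p)\le\delta\Big\},\qquad R(S|v)=F_S\big(p(\cdot|S,v)\big).$$

Examples include optimal transport costs, integral probability metrics, and $f$-divergences $D(q,p)=\sum_ip_if(q_i/p_i)$. In the last case, $f:(0,\infty)\to\mathbb R$ is convex with $f(1)=0$, and $D$ is extended to the boundary by lower semicontinuity. By subtracting a multiple of $x-1$, we may assume $f\ge0$. TV, KL and $\chi^2$ correspond to $|x-1|/2$, $x\log x-x+1$ and $(x-1)^2$.

### 2.2. Contextual MNL and Data-Driven DRAO

The attractions are $v_i=\exp(x_i^\top\theta^\star)$, with known features $x_i\in\mathbb R^d$ and unknown $\theta^\star$. In each past round $t\le T$, an assortment $S_t$ with features $x_{tj}$ was offered and an MNL choice $c_t$ was recorded. We set $x_{t0}=0$.

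**Assumption 2.1** (Boundedness). All features have norm at most $1$, and $\|\theta^\star\|\le W$.

For $\lambda>0$, put $H(\theta)=\lambda I+\sum_t\mathrm{Cov}_\theta(x_{tc_t})$ and $H=H(\theta^\star)$. The *width* of item $i$ is $w_i=\|x_i\|_{H^{-1}}$.

Fix a maximizer $S^\star$ of $R(\cdot|v)$, with value $R^\star$, and let $\mathrm{SubOpt}(S)=R^\star-R(S|v)$. We take $S^\star\neq\emptyset$, since otherwise every gap is zero. With $p_i=p(i|S^\star,v)$, three natural coverage measures are
$$C_1=\sum_{i\in S^\star}p_iw_i,\qquad C_2=\Big(p_0\sum_{i\in S^\star}p_iw_i^2\Big)^{1/2},\qquad C_\infty=\max_{i\in S^\star}w_i.\tag{1}$$

## 3. Structure and Algorithms for DRAO

In this section $v$ is known. The proofs are in Appendix A.

### 3.1. DRAO under Convex Divergences

The function $F_S$ is convex. Its subgradients play the role that $r_i-R(S|v)$ plays in the non-robust problem.

**Definition 3.1.** Let $p\in\Delta(S_+)$ have full support. A vector $m\in\mathbb R^{S_+}$ is a *margin vector* at $p$ if $\langle m,p\rangle=0$ and $F_S(p')\ge F_S(p)+\langle m,p'\rangle$ for all $p'\in\Delta(S_+)$.

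**Lemma 3.2.** *The margin vectors at $p(\cdot|S,v)$ form a nonempty compact set. Each satisfies the following for $i\in S$.*

(a) $m_i\le r_i-R(S|v)$.

(b) *If $R(S\setminus\{i\}|v)\le R(S|v)$, then $m_i\ge0$. If the first inequality is strict, so is the second.*

(c) *For every attraction vector $v'$,*
$$R(S|v')-R(S|v)\ge\frac{\sum_{j\in S}(v_j'-v_j)m_j}{1+\sum_{j\in S}v'_j}.$$

### 3.2. DRAO under $f$-Divergences

For $z\in(0,1)$, let $u(z)$ be the largest probability that the adversary can give to an event of nominal probability $z$:
$$u(z)=\max\Big\{y\in[0,1]:\ zf\Big(\frac yz\Big)+(1-z)f\Big(\frac{1-y}{1-z}\Big)\le\delta\Big\}.$$
This function is concave and satisfies $z\le u(z)\le1$, so it is nondecreasing. Let $u'$ denote its left derivative, and set
$$\sigma(z)=z(1-z)\,u'(z),\qquad\psi(z)=\sqrt{z(1-z)}\,u'(z).\tag{2}$$

A single item of revenue $1$ with no-purchase probability $z$ has robust revenue $1-u(z)$. The next lemma shows that no assortment is more sensitive to its no-purchase probability than this one.

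**Lemma 3.3** (Binary comparison). *For an $f$-divergence, every margin vector at a full-support $p\in\Delta(S_+)$ satisfies $m_i-m_0\le u'(p_0)$ for all $i\in S$.*

For computation we use the standard dual (Ben-Tal et al., 2013), built from
$$\varphi_{\eta,\rho}(r)=\eta-\rho\delta+\inf_{x>0}\{(r-\eta)x+\rho f(x)\}\in[-\infty,\infty).$$

**Lemma 3.4.** *For full-support $p\in\Delta(S_+)$, we have $F_S(p)=\max_{\eta\in\mathbb R,\,\rho\ge0}\sum_jp_j\varphi_{\eta,\rho}(r_j)$. Some maximizer has $\eta,\rho\delta\in[0,1]$. Every maximizer gives a margin vector $m_j=\varphi_{\eta,\rho}(r_j)-F_S(p)$.*

**Algorithm Design.** An arbitrary $\varepsilon$-optimal assortment is unsafe for pessimistic learning, because it may contain a cheap item whose attraction is badly underestimated. We therefore require the guarantee to persist when attractions increase. Algorithm 1 achieves this by applying the threshold test of Rusmevichientong et al. (2010) on a grid of dual variables.

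**Algorithm 1** ($f$-Robust MNL). Input: $r,v,K,f,\delta$ and $\varepsilon\in(0,1)$.

1. Set $h=1/\lceil3/\varepsilon\rceil$, $t=0$ and $S=\emptyset$.
2. For each pair with $\eta,\rho\delta\in\{0,h,\dots,1\}$, repeat the following test until it fails.
   - Compute $s_i=v_i(\varphi_{\eta,\rho}(r_i)-t-h)$ for $i\in[N]_+$.
   - Let $A\subseteq[N]$ contain the $K$ items with the largest positive $s_i$, or all such items if there are fewer.
   - The test succeeds if $\sum_{i\in A_+}s_i\ge0$. In that case, set $S\leftarrow A$ and $t\leftarrow t+h$.
3. Return $S$.

**Proposition 3.5.** *Algorithm 1 uses $O(N/\varepsilon^2)$ arithmetic operations and evaluations of $\varphi$. Its output satisfies $R(S|v')\ge\max_AR(A|v)-\varepsilon$ for every $v'\ge v$.*

For TV and KL, earlier planners depend less strongly on $\varepsilon$. The $\chi^2$ planner of Zhang et al. (2026a) needs a unimodality property that they report can fail. Their $\chi^2$ dual also omits the positive part that enforces $q\ge0$, which we retain.

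## 4. Data-Driven DRAO with Contextual MNL

### 4.1. Pessimistic Choice Model

Let $\hat\theta$ maximize the log-likelihood minus $\lambda\|\theta\|^2/2$, and put $\hat H=H(\hat\theta)$. We keep the assumptions of Zhang et al. (2026a).

**Assumption 4.1** (Independence). Given the past assortments and features, the choices are independent MNL draws.

**Assumption 4.2** (Burn-in). For all $t\le T$ and $j\in S_t$,
$$\|x_{tj}\|_{H^{-1}}\le\kappa:=\min\Big\{\frac1{144\sqrt{d\Lambda}},\frac1{24\sqrt\lambda W}\Big\}.$$

The next lemma is a form of the confidence bound of Han et al. (2025a); see Jun et al. (2021) for the logistic case. We prove it in Appendix B for completeness.

**Lemma 4.3.** *Under Assumptions 2.1, 4.1 and 4.2, with probability at least $1-\zeta$, we have $e^{-1/2}H\preceq\hat H\preceq e^{1/2}H$ and*
$$|x_i^\top(\hat\theta-\theta^\star)|\le5(\sqrt\Lambda+\sqrt\lambda W)\,w_i\quad\text{for all }i\in[N].$$

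**Assortment Selection.** We use the lower confidence bound (LCB) rule, with widths computed from the data:
$$\xi_i=7(\sqrt\Lambda+\sqrt\lambda W)\|x_i\|_{\hat H^{-1}},\qquad v_i^{\rm LCB}=e^{x_i^\top\hat\theta-\xi_i},\qquad\hat S\in\arg\max_SR(S|v^{\rm LCB}).\tag{3}$$

### 4.2. Sub-optimality Gap Guarantees

Put $\beta=18(\sqrt\Lambda+\sqrt\lambda W)$ and
$$G=\min_m\sum_{i\in S^\star}p_im_iw_i,\tag{4}$$
where $m$ ranges over the margin vectors at $p(\cdot|S^\star,v)$. By Lemma 3.2, $0\le G\le C_1$.

**Theorem 4.4** (Convex divergences). *Under Assumptions 2.1, 4.1 and 4.2, with probability at least $1-\zeta$, simultaneously for all convex divergences and all radii,*
$$\mathrm{SubOpt}(\hat S)\le\min\big\{\beta C_1,\ \beta G+(\beta C_1)^2\big\}.$$
*On the same event, $\mathrm{SubOpt}(\hat S)\le\beta G/(1-\beta C_1)$ whenever $\beta C_1<1$. If $\hat S$ is instead the output of Algorithm 1 on $v^{\rm LCB}$, each bound increases by $\varepsilon$.*

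The next two theorems make $G$ explicit.

**Theorem 4.5** ($f$-divergences). *For every $f$-divergence,*
$$G\le\sigma(p_0)\,C_\infty\qquad\text{and}\qquad G\le\Big[\psi(p_0)+2\Big(\int_{p_0}^1u'(z)^2\,dz\Big)^{1/2}\Big]C_2.$$

**Theorem 4.6** (TV, KL and $\chi^2$). *We have*
$$\begin{aligned}
&G\le\min\{(1-\delta)C_1,\ \sqrt{1-\delta}\,C_2\}&&\text{for TV with }\delta<1,\\
&G\le C_1/(1+\delta)&&\text{for KL},\\
&G\le\min\{C_1,\ \tfrac12\sqrt{1+\delta}\,C_2\}&&\text{for }\chi^2.
\end{aligned}$$

**Proof Sketch.** Items in an optimal assortment have nonnegative margins, so replacing $v^{\rm LCB}$ by the larger true attractions cannot hurt $\hat S$. The remaining loss is that of $S^\star$ under $v^{\rm LCB}$, which Lemma 3.2(c) bounds linearly in the estimation errors. Lemma 3.3 controls the mean margin. Comparing $S^\star$ with its subsets controls the upper tail of the margins, and Hardy's inequality turns this into a second-moment bound. The full proofs are in Appendix C.

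### 4.3. Lower Bounds

An algorithm may be randomized and knows everything except the parameter. All instances below satisfy Assumptions 2.1, 4.1 and 4.2 with $\lambda=W^{-2}$, so $\beta$ is of order $\sqrt\Lambda$. The proofs are in Appendix D.

**Theorem 4.7** (Necessity of $G$). *Fix an $f$-divergence, a radius, and $(r_i,v_i)_{i\le K}$ such that $[K]$ is strictly better than each of its proper subsets. Fix $a\in(0,1]^K$ and $\iota\in(0,1/10)$. For all large $n$, there is a problem with $d=2$, one extra item, and two parameters $\theta^\star,\theta'$ such that:*

(i) *Under $\theta^\star$, the first $K$ attractions are $v_i$, the optimum is $S^\star=[K]$, and $|\sqrt n\,w_i/a_i-1|\le\iota$ for $i\le K$.*

(ii) *Under $\theta'$, every optimal assortment has $p_0\le\iota$, $\sum_ip_iw_i^2\le\iota/n$ and $C_\infty\le2/\sqrt n$.*

(iii) *With $G$ evaluated at $\theta^\star$, every algorithm has $\mathrm{SubOpt}\ge\frac14G\sqrt{\log(1/\zeta)}$ with probability greater than $\zeta$ under one of the two parameters.*

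Part (ii) ensures that the loss is not due to poor coverage of the optimum under $\theta'$. For $\zeta\le1/N$, part (iii) matches Theorem 4.4 up to an absolute constant. The next result supplies the factor $\sqrt{\log N}$ at constant confidence.

**Theorem 4.8** (Necessity of $\sqrt{\log N}$). *Fix an $f$-divergence, a radius, an integer $k\ge1$, and a point $z$ where $u$ is differentiable. For all large $n$, there is a family of instances with $N=2^k$, $K=1$ and all $w_i\le2/\sqrt n$, in which $p_0\le z$ and $p_0\to z$ as $n\to\infty$. On some member, any given algorithm has $\mathrm{SubOpt}\ge\frac19\sigma(z)\sqrt{k/n}$ with probability at least $1/7$.*

Now fix $N\ge2$. Consider all instances with at most $N$ items and $\beta C_1\le1/2$, leaving $d,K,W$ and the design unrestricted. For a condition $\mathcal C$, let $\mathfrak M(\mathcal C)$ be the infimum of the gaps that some algorithm guarantees with probability $1-\zeta$ on every such instance satisfying $\mathcal C$.

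**Corollary 4.9** (Minimax rates). *For all sufficiently small $c>0$, the ratio $\mathfrak M(\mathcal C)/(c\sqrt\Lambda)$ is as follows, up to absolute constant factors.*

| Condition $\mathcal C$ | TV ($\delta<1$) | KL | $\chi^2$ |
|---|---|---|---|
| $C_1\le c$ | $1-\delta$ | $1/(1+\delta)$ | $1$ |
| $C_2\le c$ | $\sqrt{1-\delta}$ | tends to $\infty$ as $c\to0$ | $\sqrt{1+\delta}$ |

*For every $f$-divergence and $z\in(0,1)$, the ratio for the condition $\{p_0\le z,\ C_\infty\le c\}$ is $\sup_{y\le z}\sigma(y)$, again up to absolute constant factors.*

**Interpretation of Bounds.** The KL prefactor of Zhang et al. (2026a) has the right order, whereas their TV prefactor and their $\chi^2$ rate do not. The three divergences separate when customers rarely leave without buying. For fixed $\delta$, as $p_0\to0$,
$$\sigma_{\rm TV}(p_0)\sim p_0,\qquad\sigma_{\chi^2}(p_0)\sim\tfrac12\sqrt{\delta p_0},\qquad\sigma_{\rm KL}(p_0)\sim\frac{\delta}{\log^2(1/p_0)}.$$
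In this regime KL is the hardest of the three.

**Scope.** The lower bounds are large-sample statements about guarantees expressed through item widths. They do not exclude better performance on a particular design. We have not weakened the burn-in assumption.

# A. Proof of Structural and Algorithmic Results

## A.1. Margins

***Proof of Lemma 3.2.*** A mixture of feasible pairs $(q,p)$ is feasible, so $F_S$ is convex. It takes values in $[0,1]$. At a relative interior point, its subgradients normalized by $\langle m,p\rangle=0$ form a nonempty compact set, and its derivative in a direction $y$ with $\sum_jy_j=0$ is $\max_m\langle m,y\rangle$ (Rockafellar, 1970, Theorem 23.4).

For (a), take $p'=e_i$ and use $F_S(e_i)\le r_i$. For (c), take $p'=p(\cdot|S,v')$ and use $\sum_{j\in S_+}v_jm_j=0$.

For (b), let $B=S\setminus\{i\}$. On $\Delta(B_+)$ we have $F_B\ge F_S$, because the adversary has fewer options. Hence
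$$R(B|v)\ge F_S(p(\cdot|B,v))\ge R(S|v)-\frac{v_im_i}{1+\sum_{j\in B}v_j}.\qquad\square$$

It suffices to check the inequality in Definition 3.1 for full-support $p'$, since $F_S(p')\ge2F_S((p+p')/2)-F_S(p)$. We use this below.

## A.2. Binary Comparison

***Proof of Lemma 3.3.*** Write $z=p_0$. We may assume that some revenue in $S$ is positive, since otherwise $m=0$. We prove
$$F_S(p+t(e_i-e_0))-F_S(p)\le u(z)-u(z-t),\qquad0<t<z.\tag{5}$$
The left side is at least $t(m_i-m_0)$ for every margin vector. Dividing by $t$ and letting $t\downarrow0$ then gives the lemma.

**Smooth case.** Suppose that $f$ is $C^2$, $f''>0$ and $f(0+)=\infty$. A worst-case $q$ has full support. It also satisfies $D(q,p)=\delta$, since otherwise a little more mass could be moved to $0$.

Put $L_j=q_j/p_j$. The KKT conditions give $r_j=\eta-\rho f'(L_j)$, where $\rho>0$ because the revenues are not constant. Thus $a:=L_0$ is the largest ratio. With $c=\min_jL_j$, we have $c<1<a$ and $\rho(f'(a)-f'(c))=\max_jr_j\le1$.

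Let $g(x)=xf'(x)-f(x)$, so that $g'(x)=xf''(x)$. Convexity gives $xf'(L_j)\le f(x)+g(L_j)$ for all $x$. For any feasible pair $(q',p')$ with $p'$ of full support, it follows that
$$\sum_jq_j'r_j\ge\eta-\rho\delta-\rho\sum_jp'_j\,g(L_j),$$
with equality at $(q,p)$. So $m_j=\text{const}-\rho g(L_j)$ is a margin vector, and
$$m_i-m_0\le\rho\,(g(a)-g(c))\le A(c,a):=\frac{\int_c^axf''(x)\,dx}{\int_c^af''(x)\,dx}.$$
As a weighted mean of $x$ over $[c,a]$, the quantity $A(c,a)$ is nondecreasing in both endpoints.

Apply the same computation to a single item of revenue $1$ with no-purchase probability $z$. Its ratios are $a^*=u(z)/z$ and $c^*=(1-u(z))/(1-z)$, and its margin difference equals $A(c^*,a^*)$. This number is therefore a supergradient of $u$ at $z$, so $A(c^*,a^*)\le u'(z)$.

We claim that $a\le a^*$ and $c\le c^*$. By Jensen's inequality, merging all items of $S$ does not increase the divergence. Hence $q_0\le u(z)$, which is the first claim.

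Suppose that $c^*<c$, and let $\ell$ be the chord of $f$ over $[c^*,a^*]$. Every $L_j$ lies in this interval, and $c$ lies in its interior. Strict convexity gives
$$\delta=\sum_jp_jf(L_j)<\sum_jp_j\ell(L_j)=\ell(1)=zf(a^*)+(1-z)f(c^*)=\delta,$$
a contradiction.

Thus, at every full-support point, some margin vector has $m_i-m_0\le u'(p_0)$. Integrating these subgradients along the segment in (5) proves (5).

**General case.** Let $k_n$ be a smooth probability density supported on $[-1/n,1/n]$. Define
$$f_n(x)=\int f(xe^y)k_n(y)\,dy-\tfrac1n\log x-b_n,$$
where $b_n$ makes $f_n(1)=0$. Each $f_n$ falls under the smooth case, and $f_n\to f$ uniformly on compact subsets of $(0,\infty)$.

Fix $s\in(0,1)$. If $q$ is feasible for one of $f$ and $f_n$, then $(1-s)q+sp$ has divergence at most $(1-s)\delta$ for that function. Its ratios lie in $[s,1/\min_jp_j]$, so it is feasible for the other function when $n$ is large, uniformly in $q$. Its revenue differs from that of $q$ by at most $s$. Hence all four terms in (5) converge as $n\to\infty$, and (5) holds for $f$. $\square$

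## A.3. Duality and Planning

***Proof of Lemma 3.4.*** By mixing with $p$, we may restrict the primal infimum to positive $q$. The point $q=p$ satisfies Slater's condition. Lagrange duality, with multipliers $\eta$ for $\sum_jq_j=1$ and $\rho$ for the divergence constraint, gives the formula and attainment. Weak duality at other points $p'$ gives the claim about margins.

Taking $x=1$ shows $\varphi_{\eta,\rho}(r)\le r-\rho\delta$, so every maximizer has $\rho\delta\le1$. If $\eta\ge1$, the infimum over $x$ can be restricted to $x\ge1$, since $f\ge0=f(1)$. Then
$$\varphi_{\eta,\rho}(r)=-\rho\delta+\inf_{x\ge1}\{rx+\eta(1-x)+\rho f(x)\}$$
is nonincreasing in $\eta$. Symmetrically, it is nondecreasing for $\eta\le0$. So we may take $\eta\in[0,1]$. $\square$

***Proof of Proposition 3.5.*** Suppose that some test succeeds. After the last success, $\sum_{i\in S_+}v_i(\varphi_{\eta,\rho}(r_i)-t)\ge0$, and all terms with $i\in S$ are positive. The inequality therefore persists for $v'\ge v$, and Lemma 3.4 gives $R(S|v')\ge t$. If no test succeeds, then $t=0$ and the same conclusion holds.

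In particular $t\le1$. So at most $1/h$ tests succeed and $(1/h+1)^2$ fail. Each test costs $O(N)$ by linear-time selection.

Take an optimal assortment and a dual maximizer with $\eta,\rho\delta\in[0,1]$. Round $\eta$ down and $\rho\delta$ up to the grid. Since $x>0$ and $f\ge0$, the infimum in $\varphi$ does not decrease, so $\varphi$ falls by at most $2h$. The failed test at this grid point shows that every assortment has mean $\varphi$-value below $t+h$. Hence $\max_AR(A|v)<t+3h\le t+\varepsilon$. $\square$

# B. Proof of the Confidence Bound

***Proof of Lemma 4.3.*** Condition on the design. Put $y_{tj}=H^{-1/2}x_{tj}$ and $Z=\sum_t(y_{tc_t}-\mathbb Ey_{tc_t})$. Let $\Sigma_t(b)$ be the covariance of $y_{tc_t}$ under the parameter $\theta^\star+H^{-1/2}b$, and let $\Sigma_t=\Sigma_t(0)$. Then $\|y_{tj}\|\le\kappa$ and $\sum_t\Sigma_t\preceq I$.

**Concentration.** For $\|a\|\le1$ and $|s|\le1/(2\kappa)$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{sa^\top Z}\le e^{s^2}$. Apply $|x|^q\le(q/(es))^qe^{s|x|}$ with $q=4\Lambda$ and $s=\sqrt{q/2}$. For any $N$ or fewer vectors $a_j$ of norm at most $1$, this yields
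$$\big\|\max_j|a_j^\top Z|\big\|_{L^{4\Lambda}}^2\le(2N)^{2/q}\,\frac{2q}e\le5\Lambda.\tag{6}$$

Let $O_t$ be the range of $y_{tj}^\top Z$ over $j\in(S_t)_+$, and put $U=\sum_tO_t^2\,Z^\top\Sigma_tZ$. By (6) and Minkowski's inequality, the $L^{2\Lambda}$ norms of $O_t^2$, $Z^\top\Sigma_tZ$ and $\|Z\|^2$ are at most $20\kappa^2\Lambda$, $5\Lambda\operatorname{tr}\Sigma_t$ and $5\Lambda d$, respectively. Hölder's inequality then gives $\|U\|_{L^\Lambda}\le100\kappa^2\Lambda^2d\le100\Lambda/144^2$.

By Markov's inequality, outside an event of probability at most $3e^{-2\Lambda}\le\zeta$,
$$|x_i^\top H^{-1/2}Z|\le4\sqrt\Lambda\,w_i\ \text{ for all }i,\qquad\|Z\|\le4\sqrt{d\Lambda},\qquad U\le\Lambda/25.\tag{7}$$

**Localization.** Let $\mathcal L(b)$ be the negative regularized log-likelihood at $\theta^\star+H^{-1/2}b$. Then $\nabla^2\mathcal L(0)=I$ and $\nabla\mathcal L(0)=b_0-Z$, where $b_0=\lambda H^{-1/2}\theta^\star$ has norm at most $\sqrt\lambda W$.

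A change of utilities with range $O$ changes each choice probability by a factor in $[e^{-O},e^O]$. It changes each variance by such a factor too, because $\operatorname{Var}X=\min_c\mathbb E(X-c)^2$. Consequently, $e^{-1/2}I\preceq\nabla^2\mathcal L\preceq e^{1/2}I$ on the ball of radius $1/(4\kappa)$.

By (7), $\kappa\|Z\|\le1/36$ and $e^{1/2}\kappa\|\nabla\mathcal L(0)\|\le e^{1/2}(1/36+1/24)<1/4$. The radial derivative of $\mathcal L$ is therefore positive on the boundary of the ball. Both $Z$ and the minimizer $\hat b=H^{1/2}(\hat\theta-\theta^\star)$ lie inside it. This proves the claim about $\hat H$.

**Linearization.** We have
$$\nabla\mathcal L(Z)=b_0+\sum_t\int_0^1(\Sigma_t(sZ)-\Sigma_t)Z\,ds,\qquad-2O_t\Sigma_t\preceq\Sigma_t(sZ)-\Sigma_t\preceq2O_t\Sigma_t.$$
For a unit vector $a$, the inner product of the sum with $a$ is at most $2\sum_tO_t\|a\|_{\Sigma_t}\|Z\|_{\Sigma_t}\le2\sqrt U$. Strong convexity on the ball gives
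$$\|\hat b-Z\|\le e^{1/2}(\sqrt\lambda W+2\sqrt U)\le2\sqrt\lambda W+\sqrt\Lambda.$$
Combining this with the first bound in (7) completes the proof. $\square$

# C. Proof of Sub-Optimality Gap

## C.1. Convex Divergences

***Proof of Theorem 4.4.*** Work on the event of Lemma 4.3, which does not involve $D$ or $\delta$. Since $5e^{1/4}\le7$ and $7e^{1/4}\le9$, we have $|x_i^\top(\hat\theta-\theta^\star)|\le\xi_i\le\beta w_i/2$. The relative errors $\epsilon_i=1-v_i^{\rm LCB}/v_i$ therefore satisfy $0\le\epsilon_i\le\beta w_i$.

Put $E=\sum_{i\in S^\star}p_i\epsilon_i$, so that $E<1$ and $E\le\beta C_1$. Let $\Gamma=R^\star-\max_SR(S|v^{\rm LCB})$.

**Monotonicity.** By Lemma 3.2(b), the items of $\hat S$ have nonnegative margins at $v^{\rm LCB}$. Part (c) gives $R(\hat S|v)\ge R(\hat S|v^{\rm LCB})$, so $\mathrm{SubOpt}(\hat S)\le\Gamma$. For the output of Algorithm 1, Proposition 3.5 gives $\mathrm{SubOpt}\le\Gamma+\varepsilon$.

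**Sensitivity.** Let $m$ attain (4). Applying Lemma 3.2 to $S^\star$, with $v'=v^{\rm LCB}$, gives
$$(1-E)\Gamma\le\sum_{i\in S^\star}p_im_i\epsilon_i\le\min\{\beta G,\ (1-R^\star)E\}.\tag{8}$$
Since $\Gamma\le R^\star$, we obtain
$$\Gamma=(1-E)\Gamma+E\Gamma\le(1-R^\star)E+ER^\star=E\le\beta C_1.$$
Using the other bound in (8) now gives $\Gamma\le\beta G+E^2$ and $\Gamma\le\beta G/(1-E)$. $\square$

## C.2. General $f$-Divergences

***Proof of Theorem 4.5.*** Fix a margin vector $m$ of $S^\star$. From $\langle m,p\rangle=0$ and Lemma 3.3,
$$\sum_{i\in S^\star}p_im_i=p_0\sum_{i\in S^\star}p_i(m_i-m_0)\le\sigma(p_0).$$
Since $m_i\ge0$ on $S^\star$, the first claim follows. The mean margin $\bar m=\sum_{i\in S^\star}p_im_i/(1-p_0)$ is at most $p_0u'(p_0)$.

**Tail of the margins.** Label the items of $S^\star$ so that $m_1\ge m_2\ge\cdots$. Fix $j$, and put $B=[j]$, $a_j=\sum_{i=1}^jp_i$ and $z_j=p_0/(p_0+a_j)\ge p_0$. Let $p^z$ give mass $z$ to $0$ and mass $(1-z)p_i/a_j$ to each $i\in B$. Then $p^{z_j}=p(\cdot|B,v)$.

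By Lemma 3.3, the convex function $z\mapsto F_B(p^z)$ has, at each $z$, a subgradient that is at least $-u'(z)$. Hence
$$R^\star+\langle m,p^{p_0}\rangle\le F_{S^\star}(p^{p_0})\le F_B(p^{p_0})\le R(B|v)+u(z_j)-u(p_0).$$
Optimality gives $R(B|v)\le R^\star$, and the ordering gives $\langle m,p^{p_0}\rangle\ge(1-p_0)(m_j-\bar m)$. Therefore
$$(m_j-\bar m)_+\le\frac{u(p_0/(p_0+a_j))-u(p_0)}{1-p_0}.$$

**Second moment.** The right side is nonincreasing in $a_j$, so the $p_j$-weighted sum of its squares is at most the corresponding integral over $a\in(0,1-p_0)$. Substitute $z=p_0/(p_0+a)$ and use $(1-p_0)z\ge z-p_0$:
$$\sum_{j\in S^\star}p_j(m_j-\bar m)_+^2\le p_0\int_{p_0}^1\Big(\frac{u(z)-u(p_0)}{z-p_0}\Big)^2dz\le4p_0\int_{p_0}^1u'(z)^2\,dz.$$
The last step is Hardy's inequality.

Finally, write $m_j\le\bar m+(m_j-\bar m)_+$ in (4) and apply Cauchy–Schwarz to each part. The first part contributes at most $p_0u'(p_0)C_1\le\psi(p_0)C_2$. The second contributes at most $2(\int_{p_0}^1u'^2)^{1/2}C_2$. $\square$

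## C.3. TV, KL and Chi-square

***Proof of Theorem 4.6.*** If $R^\star=0$, then $m=0$ is a margin vector and $G=0$. So assume $R^\star>0$. Every dual maximizer then has $\rho>0$, since $\rho=0$ gives a value of at most $0$.

For any margin vector, put $m_{\max}=\max_{i\in S^\star}m_i$. We have $\sum_{i\in S^\star}p_im_i^2\le m_{\max}\,p_0|m_0|$. Together with Cauchy–Schwarz, this gives
$$G\le m_{\max}C_1,\qquad G\le\sqrt{m_{\max}|m_0|}\;C_2.\tag{9}$$

**TV.** Moving mass $\delta$ to $0$ shows $F_{S^\star}(e_i)\le1-\delta$, so $m_{\max}\le1-\delta$. Since $u(z)=\min\{1,z+\delta\}$, Lemma 3.3 gives $|m_0|\le1$.

**KL.** Here $\varphi_{\eta,\rho}(r)=\eta-\rho\delta+\rho(1-e^{(\eta-r)/\rho})$. Stationarity in $\eta$ gives $\sum_jp_je^{(\eta-r_j)/\rho}=1$, and hence $R^\star=\eta-\rho\delta$. Therefore
$$m_i=\rho(1-e^{(\eta-r_i)/\rho})\le\min\{\rho,\ r_i-\eta\}.$$
It follows that $(1+\delta)m_i\le r_i-\eta+\rho\delta=r_i-R^\star\le1$.

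**Chi-square.** Put $\nu=\eta+2\rho$, $Y_j=(\nu-r_j)_+$ and $s^2=\sum_jp_jY_j^2$. Minimizing over $x$ gives
$$\varphi_{\eta,\rho}(r_j)=\nu-(1+\delta)\rho-\frac{Y_j^2}{4\rho}.$$
Stationarity in $\rho$ at fixed $\nu$ gives $s^2=4(1+\delta)\rho^2$. Since $m_j=(s^2-Y_j^2)/(4\rho)$, the AM–GM inequality yields
$$m_i|m_0|=\frac{1+\delta}4\Big(Y_0^2+Y_i^2-s^2-\frac{Y_0^2Y_i^2}{s^2}\Big)\le\frac{1+\delta}4(Y_0-Y_i)^2\le\frac{1+\delta}4.$$
Also $m_{\max}\le1$ by Lemma 3.2(a).

Substituting these estimates in (9) proves all three claims. $\square$

# D. Proof of Lower Bounds

We use the two-point and Assouad methods (Tsybakov, 2009). Write $\mu(y)=1/(1+e^{-y})$.

## D.1. Arbitrary Width Profiles

***Proof of Theorem 4.7.*** Let $\gamma=\min_m\sum_{i=1}^Kp_im_ia_i$, which is positive by Lemma 3.2(b). Put $s=\sqrt{\log(1/\zeta)/n}$ and $\bar v=\sum_{i=1}^Kv_i$. We first fix a large $V$, then a large integer $J$, and then let $n\to\infty$.

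**Construction.** Choose $U\ge2\max\{1,\log V,\max_i|\log v_i|\}$ and $W=U+1$. Set
$$x_i=\Big(\frac{\log v_i}U,\frac{a_i}2\Big),\quad x_{K+1}=\Big(\frac{\log V}U,0\Big),\quad\theta^\star=(U,0),\quad\theta'=(U,-2s).$$
Passing to $\theta'$ multiplies $v_i$ by $e^{-sa_i}$ and leaves the extra attraction $V$ unchanged.

The data consist of $n$ singleton offers with feature $(0,1)$ and $Jn$ singleton offers with feature $(1,0)$. The Hessian is diagonal, and Assumption 4.2 holds for large $n$. Under either parameter, with $a_{K+1}=0$,
$$nw_i^2\to a_i^2+\frac{x_{i1}^2}{J\mu'(U)}.\tag{10}$$

**The extra revenue.** Let $M(\theta)$ be the best robust revenue among assortments containing item $K+1$. It is continuous in $r_{K+1}$.

At $r_{K+1}=0$, we have $M(\theta^\star)\le\bar v/V<R^\star/2$ for large $V$. At $r_{K+1}=1$, we have
$$M(\theta^\star)\ge1-u\big(1/(1+V)\big)\ge1-u(p_0)\ge R^\star.$$
The last inequality holds because the adversary facing $[K]$ can raise the no-purchase probability to $u(p_0)$ and rescale the other probabilities. For large $n$, we can therefore choose $r_{K+1}$ so that $M(\theta^\star)=R^\star-\gamma s/2$. Together with (10), this proves (i) for large $J$.

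**Separation.** The directional derivative formula in Appendix A.1, together with $\langle m,p\rangle=0$, shows that the value of $[K]$ under $\theta'$ is $R^\star-\gamma s+o(s)$. Its proper subsets remain worse by continuity. So every assortment without the extra item has value at most $R^\star-0.9\gamma s$ under $\theta'$.

By Lemma 3.2(a) and (c), for $V\ge10\bar v/\gamma$,
$$M(\theta')\ge M(\theta^\star)-s\bar v/V\ge R^\star-0.6\gamma s.$$
Every optimum under $\theta'$ therefore contains the extra item. All its other options have total probability at most $(1+\bar v)/V$. With (10), this proves (ii) for large $V$ and $J$.

**Testing.** Including the extra item loses at least $\gamma s/2$ under $\theta^\star$. Omitting it loses at least $0.3\gamma s$ under $\theta'$.

The KL divergence between the two data laws is $n\log\cosh s\le\frac12\log(1/\zeta)$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}\ge\frac12\sqrt\zeta>2\zeta$. Finally, (i) gives $G\le1.1\gamma/\sqrt n$, so $0.3\gamma s\ge\frac14G\sqrt{\log(1/\zeta)}$. $\square$

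## D.2. Dependence on the Number of Items

***Proof of Theorem 4.8.*** Index items by $b\in\{\pm1\}^k$ and parameters by $\omega\in\{\pm1\}^k$. Give every item revenue $1$. With $\tau=n^{-1/2}$, set
$$x_b=\Big(\frac12,\frac b{2\sqrt k}\Big),\qquad\theta_\omega=\Big(2\log\frac{1-z}z,\ \tau\omega\Big),\qquad W=1+2\Big|\log\frac{1-z}z\Big|.$$

For each of the last $k$ coordinates, the data contain $n$ singleton offers whose feature is that coordinate's unit vector. They also contain $Jn$ such offers for the first coordinate, with $J$ a large constant. Then $H\succeq(n/5)I$ for large $n$. This gives Assumption 4.2 and $w_b\le2/\sqrt n$.

Under $\theta_\omega$, item $\omega$ is optimal, and its no-purchase probability increases to $z$ as $n\to\infty$. The robust revenue of an item with utility $y$ is $1-u(\mu(-y))$, whose derivative at $y=\log((1-z)/z)$ is $\sigma(z)$. An item at Hamming distance $d_H$ from $\omega$ therefore loses $\sigma(z)\tau d_H/\sqrt k+o(\tau)$. The empty assortment is no better than any item, so we may assume that the algorithm outputs an item.

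Parameters differing in one sign have data laws at KL divergence $n\tau\tanh(\tau/2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform $\omega$, each output sign is thus wrong with probability at least $1/4$, so $\mathbb Ed_H\ge k/4$.

Since $d_H\le k$, we get $\mathbb P(d_H\ge k/8)\ge1/7$, and the same holds for some fixed $\omega$. For large $n$, the loss on this event is at least $\sigma(z)\sqrt{k/n}/9$. $\square$

## D.3. Minimax Rates

***Proof of Corollary 4.9.*** When $\beta C_1\le1/2$, Theorem 4.4 gives $\mathrm{SubOpt}\le2\beta G$. The upper bounds follow from Theorems 4.5 and 4.6.

For the lower bounds, fix a point $y$ where $u$ is differentiable and $\sigma(y)>0$. A single item with revenue $1$, no-purchase probability $y$ and width $w$ has
$$G=\sigma(y)w,\qquad C_1=(1-y)w,\qquad C_2=\sqrt{y(1-y)}\,w,\qquad C_\infty=w.$$

Apply Theorem 4.7 to this item, with $a_1=1$ and small $\iota$. Also apply Theorem 4.8 at $y$, with $k=\lfloor\log_2N\rfloor$. Put $w=n^{-1/2}$. All the resulting instances have $p_0\le y$ and coverage measures at most three times those displayed, and they satisfy $\beta C_1\le1/2$ for large $n$. Together they force a loss of order $\sigma(y)w\sqrt\Lambda$ with probability greater than $\zeta$.

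Choosing $n$ to meet the constraint $c$ gives lower bounds of order $yu'(y)$, $\psi(y)$ and $\sigma(y)$ on the three ratios. Points of differentiability are dense and $u'$ is left-continuous, so the claim about $C_\infty$ follows. It remains to choose $y$ for each divergence.

**TV.** We have $u'=1$ on $(0,1-\delta)$. At $y=(1-\delta)/2$, this gives $yu'(y)=(1-\delta)/2$ and $\psi(y)\ge\frac12\sqrt{1-\delta}$.

**Chi-square.** For $y<1/(1+\delta)$, we have $u(y)=y+\sqrt{\delta y(1-y)}$. At $y=1/(4(1+\delta))$,
$$u'(y)\ge1+\tfrac12\sqrt{\delta(1+\delta)}\ge\tfrac12(1+\delta).$$
Hence $yu'(y)\ge1/8$ and $\psi(y)\ge\frac15\sqrt{1+\delta}$.

**KL.** For $y<e^{-\delta}$, the value $u=u(y)$ solves $u\log\frac uy+(1-u)\log\frac{1-u}{1-y}=\delta$. Implicit differentiation gives
$$\sigma(y)=\frac{u-y}{\log\frac u{1-u}-\log\frac y{1-y}}.$$
Choose $t>0$ with $\log\cosh t=\delta$, and let $y=\mu(-2t)$. Then $u(y)=1/2$ and $t\le\delta+\log2$, so
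$$yu'(y)\ge\sigma(y)=\frac{\tanh t}{4t}\ge\frac1{4(1+t)}\ge\frac1{8(1+\delta)}.$$

Finally, as $y\to0$, the defining equation forces $u\to0$ and $u\log(1/y)\to\delta$. Therefore $\sigma(y)\sim\delta/\log^2(1/y)$, and $\psi(y)=\sigma(y)/\sqrt{y(1-y)}\to\infty$. This proves the remaining entry of the table. $\square$
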